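# Sharp Series Conditions for Probabilistic Direct Search without Complete Polling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Zhang proved that direct search with complete polling drives a subsequence of gradients to zero whenever a series $H$, which records the good and bad iterations, diverges. They asked whether complete polling is essential in the probabilistic setting. We answer this question for objectives that are bounded below and have a Lipschitz gradient, in dimension at least two, with step-size factors $\gamma>1>\theta$. Suppose that each iteration is good with conditional probability at least $p$. Then the guarantee holds almost surely for all polling rules and all such direction sequences if and only if $p>(1-\theta)/(\gamma-\theta)$. At this threshold, we construct a randomized coordinate search that fails almost surely on a convex function although $H=\infty$. If each direction set is independent of the past, however, every $p>0$ suffices. For every positive $p$ below the classical convergence threshold, we also give an integral test that decides which monotone transformations of the terms of $H$ yield a valid series condition.

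**Keywords:** Derivative-free optimization, Direct search, Opportunistic polling, Probabilistic descent, Series condition, Counterexample

## 1 Introduction

We study direct search with sufficient decrease [9] for the problem

$$\min_{x\in\mathbb{R}^n} f(x), \tag{1.1}$$

where $f$ is bounded below and has a Lipschitz gradient. The method tries finitely many directions at each iteration. It multiplies the step size by $\gamma>1$ if one of them reduces $f$ sufficiently, and by $\theta\in(0,1)$ otherwise. Complete polling accepts the best trial point. Opportunistic polling accepts the first adequate one and thus saves function evaluations.

Call iteration $k$ good, and write $Y_k=1$, if some polling direction has cosine at least $\kappa>0$ with the negative gradient. Otherwise, write $Y_k=0$. Gratton, Royer, Vicente, and Zhang [5] proved almost sure convergence, for either type of polling, when every iteration is good with conditional probability at least

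$$p_0=\frac{\log\theta}{\log(\theta/\gamma)}.$$

Huang and Zhang [7] showed that such a hypothesis cannot simply be discarded. In [6], they replaced it with the divergence of

$$H=\sum_{k=0}^\infty U_k,\qquad U_k=\prod_{\ell=0}^{k-1}\gamma^{Y_\ell}\theta^{1-Y_\ell}. \tag{1.2}$$

Their theorem assumes complete polling, and a deterministic example shows that it fails otherwise. That example controls every $Y_k$ exactly. It is therefore asked in [6, Section 5] whether complete polling remains essential under randomization.

In this paper, we settle this question when each iteration is good with conditional probability at least $p>0$. The answer involves a second threshold,

$$p_1=\frac{1-\theta}{\gamma-\theta}<p_0. \tag{1.3}$$

For instance, $\gamma=2$ and $\theta=1/2$ give $p_1=1/3$ and $p_0=1/2$. Our results are as follows.

- If $p>p_1$, then $H=\infty$ implies almost surely that the whole sequence of gradients tends to zero, for any polling rule (Theorem 4.1).
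- If $p\le p_1$ and $n\ge2$, then complete polling cannot be dropped, whatever the forcing function (Corollary 4.1). In $\mathbb{R}^2$, one random sequence of coordinate direction sets converges on every objective under complete polling, yet fails almost surely on a logistic loss under opportunistic polling (Theorem 4.2).
- If each direction set is independent of the past, then the guarantee of [6] holds almost surely for every $p>0$ and any polling rule (Theorem 5.1). The sets need not be identically distributed.

We also determine which series can replace $H$. Let $n\ge2$ and $0<p<p_0$, let $\rho$ be the forcing function, and let $s>0$ solve $p\gamma^s+(1-p)\theta^s=1$. For a positive nondecreasing function $\phi$, the condition $\sum_k\phi(U_k)=\infty$ guarantees convergence under arbitrary polling if and only if

$$\int_t^1\frac{\phi(u)}{u^{1+s}}\,du=O\left(\int_t^1\frac{\rho(u)}{u^{1+s}}\,du\right)\quad\text{as }t\to0^+. \tag{1.4}$$

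Under complete polling, the same test applies with $\rho(u)$ replaced by $u$ (Theorem 3.1).

The exponent $s$ is familiar from probability theory. When the $Y_k$ are i.i.d., $H$ is a perpetuity, and $s$ is its tail exponent in the theory of Kesten [8] and Goldie [4]. Our indicators may depend on the past, so we use martingale arguments instead.

Section 2 fixes the setting, and Section 3 proves the test (1.4). Section 4 establishes the threshold $p_1$ and presents the coordinate-search example. Section 5 treats independent direction sets. We compare with earlier work in Section 6 and conclude in Section 7.

## 2 Direct search based on sufficient decrease

### 2.1 Basic definitions, assumptions, and existing results

A *gauge* is a nondecreasing function from $(0,\infty)$ to $(0,\infty)$. A *forcing function* is a gauge $\rho$ with $\rho(\alpha)=o(\alpha)$ as $\alpha\to0^+$.

**Algorithm 2.1** (Probabilistic direct search). Choose $X_0=x_0\in\mathbb{R}^n$, $A_0=\alpha_0>0$, $\theta\in(0,1)$, $\gamma>1$, and a forcing function $\rho$. Repeat the following for $k=0,1,\dots$

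1. Draw a finite nonempty set $\mathfrak D_k$ of unit vectors.
2. If some $d\in\mathfrak D_k$ satisfies $f(X_k)-f(X_k+A_kd)>\rho(A_k)$, select one such $d$ and set $X_{k+1}=X_k+A_kd$ and $A_{k+1}=\gamma A_k$.
3. Otherwise, set $X_{k+1}=X_k$ and $A_{k+1}=\theta A_k$.

The *polling rule* is the rule that selects $d$ in Step 2. It is unrestricted unless we say otherwise.

Let $G_k=\nabla f(X_k)$, and let $T_k$ be the indicator that iteration $k$ is successful, meaning that $X_{k+1}\ne X_k$. Let $\mathcal F_k=\sigma(\mathfrak D_0,X_1,\dots,\mathfrak D_k,X_{k+1})$, with $\mathcal F_{-1}$ trivial. For $v\neq0$, define $\operatorname{cm}(\mathcal D,v)=\max_{d\in\mathcal D}d^{\mathsf T}v/\|v\|$, and put $\operatorname{cm}(\mathcal D,0)=1$. Given $\kappa\in(0,1]$, set

$$Y_k=\mathbb 1\big(\operatorname{cm}(\mathfrak D_k,-G_k)\ge\kappa\big),\qquad Q_k=\mathbb P(Y_k=1\mid\mathcal F_{k-1}).$$

The variables $X_k$, $A_k$, $G_k$, and $U_k$ are $\mathcal F_{k-1}$-measurable. The event of non-convergence is

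$$\mathcal E=\Big\{\liminf_{k\to\infty}\|G_k\|>0\Big\}.$$

**Assumption 2.1.** *The function $f$ is bounded below, and $\nabla f$ is Lipschitz continuous on $\mathbb{R}^n$ with constant $L>0$.*

**Assumption 2.2.** *For some $p\in(0,1]$, we have $Q_k\ge p$ a.s. for all $k$. In the terminology of [5], the sequence $\{\mathfrak D_k\}$ is $p$-probabilistically $\kappa$-descent.*

Under Assumption 2.1, two results are known. First, $\mathbb P(\mathcal E)=0$ if Assumption 2.2 holds with $p\ge p_0$ ([5, Theorem 3.4]; see also [7, Theorem 2.1]). Second, under complete polling, no realization in $\mathcal E$ has $H=\infty$ [6, Theorem 4.3]. The next definition describes the possible extensions of the second result.

**Definition 2.1.** Fix $n$, $\gamma$, $\theta$, $\rho$, $\kappa$, and $p$. For a gauge $\phi$, let $H_\phi=\sum_{k\ge0}\phi(U_k)$. We call $\phi$ *valid* if

$$\mathbb P\big(\{H_\phi=\infty\}\cap\mathcal E\big)=0$$

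for all $x_0$ and $\alpha_0$, all polling rules, and all $f$ and $\{\mathfrak D_k\}$ satisfying Assumptions 2.1 and 2.2. We call $\phi$ *valid for complete polling* if the same holds with the polling rule restricted to complete polling.

The question in [6] concerns the validity of $\phi(t)=t$.

### 2.2 Preliminary lemmas

The first lemma collects standard facts [5, 6, 9].

**Lemma 2.1.** *Under Assumption 2.1, the following hold for every realization.*

(a) *We have $\sum_kT_k\rho(A_k)<\infty$ and $A_k\to0$.*

(b) *For all $\varepsilon,\kappa'>0$, there is a constant $\bar\alpha(\varepsilon,\kappa')>0$ with the following property. If $\|G_k\|\ge\varepsilon$, $A_k\le\bar\alpha(\varepsilon,\kappa')$, and $\operatorname{cm}(\mathfrak D_k,-G_k)\ge\kappa'$, then $T_k=1$, and some polling direction reduces $f$ by at least $\kappa'\varepsilon A_k/2$.*

(c) *On $\mathcal E$, we have $T_k\ge Y_k$ for all large $k$, and $\inf_kA_k/U_k>0$.*

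**Proof.** The sum in (a) is at most $f(x_0)-\inf f$. Hence $A_k\to0$ along the successful iterations, if there are infinitely many. All other iterations multiply the step size by $\theta$, so $A_k\to0$.

For (b), take $\bar\alpha\le\kappa'\varepsilon/L$ such that $\rho(\alpha)<\kappa'\varepsilon\alpha/2$ on $(0,\bar\alpha]$. Some direction gives a decrease of at least $\kappa'\varepsilon A_k-LA_k^2/2\ge\kappa'\varepsilon A_k/2>\rho(A_k)$.

The first claim of (c) follows from (a) and (b). It implies that $A_k/U_k$ is eventually nondecreasing. □

**Lemma 2.2** ([3, Theorem 5.3.1]). *A martingale with bounded increments converges to a finite limit a.s. on the event that it is bounded from above or from below.*

For a gauge $g$, write $\bar g(t)=g(\min\{t,1\})$. For any positive sequence $\{t_k\}$, the series $\sum g(t_k)$ and $\sum\bar g(t_k)$ converge or diverge together, because convergence of either forces $t_k\to0$.

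**Lemma 2.3.** *Let Assumptions 2.1 and 2.2 hold. Let $\omega=\rho$, or let $\omega(t)=t$ if complete polling is used. Then, a.s. on $\mathcal E$, there is a rational $c>0$ such that $\sum_k\omega(cU_k)<\infty$.*

**Proof.** On $\mathcal E$, we have $\sum_kY_k\omega(A_k)<\infty$. For $\omega=\rho$, this follows from Lemma 2.1(a) and (c). For complete polling, it follows from Lemma 2.1(b) and the lower boundedness of $f$. By Lemma 2.1(c), we obtain $\sum_kY_k\bar\omega(cU_k)<\infty$ for some rational $c>0$.

For each fixed $c$, the martingale $\sum_{k<m}(Y_k-Q_k)\bar\omega(cU_k)$ has bounded increments. It is bounded above when $\sum_kY_k\bar\omega(cU_k)<\infty$, so it converges a.s. on that event. There we have $\sum_kQ_k\bar\omega(cU_k)<\infty$. The result follows from $Q_k\ge p$. □

## 3 Characterization of the valid series conditions

Throughout this section, $0<p<p_0$. The function $t\mapsto p\gamma^t+(1-p)\theta^t$ is strictly convex. It equals $1$ at $t=0$, has negative slope there, and tends to infinity as $t\to\infty$. Hence there is a unique $s>0$ with

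$$p\gamma^s+(1-p)\theta^s=1. \tag{3.1}$$

Moreover, for every $q>0$,

$$q>s\quad\Longleftrightarrow\quad p>p_q:=\frac{1-\theta^q}{\gamma^q-\theta^q}. \tag{3.2}$$

Jensen's inequality gives $p_q<p_0$.

For a gauge $g$, define

$$K_g(t)=\int_1^\infty\frac{\bar g(tv)}{v^{1+s}}\,dv=t^s\int_t^\infty\frac{\bar g(u)}{u^{1+s}}\,du.$$

These two expressions show that $K_g$ is positive and nondecreasing, and that

$$\bar g(t)\le sK_g(t)\le g(1),\qquad K_g(ct)\le c^sK_g(t)\quad\text{for }c\ge1. \tag{3.3}$$

### 3.1 A comparison principle for the series

The following proposition expresses the convergence of a series through the excess probabilities $Q_k-p$. It does not involve the algorithm.

**Proposition 3.1.** *Let $\{Y_k\}$ be any $0$–$1$ process adapted to a filtration $\{\mathcal F_k\}$, with $Q_k=\mathbb P(Y_k=1\mid\mathcal F_{k-1})\ge p$. Define $U_k$ by (1.2). Let $c>0$, and let $g$ be a gauge with $\int_0^1g(u)\,du/u<\infty$. Then, almost surely,*

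$$\sum_kg(cU_k)<\infty\quad\Longleftrightarrow\quad\sum_k(Q_k-p)K_g(U_k)<\infty.$$

**Proof.** We may assume that $g=\bar g$. Define

$$\mathcal LF(t)=F(t)-pF(\gamma t)-(1-p)F(\theta t),\qquad\psi(t)=\min\{1,t^s\}.$$

By (3.1), $\psi$ is the minimum of two functions annihilated by $\mathcal L$, so $\mathcal L\psi\ge0$. Also, $\mathcal L\psi$ is continuous, vanishes outside $[1/\gamma,1/\theta]$, and is positive at $1$. Thus $\beta=\int_0^\infty\mathcal L\psi(t)\,dt/t$ is positive and finite. Let

$$\Psi(t)=\int_0^\infty\psi(t/u)\,g(u)\,\frac{du}{u}=\int_0^tg(u)\,\frac{du}{u}+K_g(t).$$

Applying $\mathcal L$ under the first integral and using the monotonicity of $g$, we obtain

$$\beta g(\theta t)\le\mathcal L\Psi(t)\le\beta g(\gamma t). \tag{3.4}$$

The function $\Psi$ is locally absolutely continuous, with $t\Psi'(t)=sK_g(t)$ almost everywhere. Therefore

$$\Delta(t):=\Psi(\gamma t)-\Psi(\theta t)=s\int_{\theta t}^{\gamma t}K_g(u)\,\frac{du}{u}.$$

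By (3.3), $\Delta$ is bounded. Moreover, for each fixed $\lambda>0$, the ratio $\Delta(\lambda t)/K_g(t)$ lies between two positive constants.

Considering the two values of $Y_k$, we find that

$$\Psi(\lambda U_{k+1})-\Psi(\lambda U_k)=-\mathcal L\Psi(\lambda U_k)+(Y_k-p)\Delta(\lambda U_k).$$

Summation gives

$$\Psi(\lambda U_m)+\sum_{k<m}\mathcal L\Psi(\lambda U_k)=\Psi(\lambda)+\sum_{k<m}(Q_k-p)\Delta(\lambda U_k)+M_m, \tag{3.5}$$

where $M_m=\sum_{k<m}(Y_k-Q_k)\Delta(\lambda U_k)$ is a martingale with bounded increments.

Take $\lambda=c/\theta$. On the event $\sum(Q_k-p)K_g(U_k)<\infty$, identity (3.5) bounds $M_m$ from below. By Lemma 2.2, $M_m$ converges a.s. on this event. The left side of (3.5) is then bounded, and (3.4) gives $\sum g(cU_k)<\infty$.

Now take $\lambda=c/\gamma$. On the event $\sum g(cU_k)<\infty$, we have $U_k\to0$, so the left side of (3.5) is bounded by (3.4). Thus $M_m$ is bounded above and converges a.s. on this event. It follows that $\sum(Q_k-p)K_g(U_k)<\infty$. □

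### 3.2 Staged sequences

All our examples use the following $0$–$1$ process $\{B_k\}$. Its parameters are levels $1\ge b_0\ge b_1\ge\cdots>0$ and positive integers $N_0,N_1,\dots$ Write

$$V_k=\prod_{\ell<k}\gamma^{B_\ell}\theta^{1-B_\ell}.$$

The process starts in stage $0$. When index $k$ belongs to stage $j$, we proceed as follows.

- If $V_k\le b_j$, we set $B_k=1$ and call $k$ *forced*.
- Otherwise, $B_k$ is the outcome of a fresh coin that shows $1$ with probability $p$.

Stage $j+1$ begins immediately after the $N_j$-th forced index of stage $j$. Given $B_0,\dots,B_{k-1}$, the probability of $B_k=1$ is $1$ at forced indices and $p$ at all others.

**Lemma 3.1.** *Every stage is finite a.s. Let $c>0$, and let $g$ be a gauge with $\int_0^1g(u)\,du/u<\infty$. Then $\sum_kg(cV_k)$ converges a.s. if $\sum_jN_jK_g(b_j)<\infty$, and diverges a.s. otherwise.*

**Proof.** If stage $j$ never ends, then eventually no index is forced. Since $p<p_0$, the strong law of large numbers for the coins then gives $V_k\to0$ a.s. This contradicts $V_k>b_j$ at unforced indices.

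By induction, $V_k>\theta b_j$ throughout stage $j$. Hence $V_k\in(\theta b_j,b_j]$ at each of its $N_j$ forced indices. Apply Proposition 3.1 to $\{B_k\}$ and use (3.3). □

### 3.3 The integral test

**Theorem 3.1.** *Let $n\ge2$, $\kappa\in(0,1]$, and $0<p<p_0$. For gauges $\phi$ and $\omega$, consider the condition*

$$\limsup_{t\to0^+}\ \frac{\int_t^1\phi(u)u^{-1-s}\,du}{\int_t^1\omega(u)u^{-1-s}\,du}<\infty. \tag{3.6}$$

(a) *The gauge $\phi$ is valid if and only if (3.6) holds with $\omega=\rho$.*

(b) *The gauge $\phi$ is valid for complete polling if and only if (3.6) holds with $\omega(t)=t$.*

*In both cases, if (3.6) fails, there are counterexamples on $f(x)=\|x\|^2/2$ in which $H_\phi=\infty$ a.s. and $\mathbb P(\mathcal E)$ is arbitrarily close to one.*

**Proof.** For $t\le1$, we have $K_g(t)=t^s\big(\int_t^1g(u)u^{-1-s}du+g(1)/s\big)$. Hence (3.6) is equivalent to the boundedness of $K_\phi/K_\omega$ on $(0,\infty)$.

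*Sufficiency.* Choose $0<r<\min\{1,s\}$. Since $\bar\omega(u)=O(u^r)$ uniformly in $u$, we have $K_\omega(t)=O(t^r)$. By (3.3) and (3.6), also $\bar\phi(t)=O(t^r)$. Thus Proposition 3.1 applies to both gauges.

By Lemma 2.3 and Proposition 3.1, we have $\sum(Q_k-p)K_\omega(U_k)<\infty$ a.s. on $\mathcal E$. The same then holds with $K_\phi$ in place of $K_\omega$. A second application of Proposition 3.1 gives $H_\phi<\infty$ a.s. on $\mathcal E$.

*Necessity.* Suppose that (3.6) fails. Choose levels $b_j\downarrow0$ in $(0,1]$ with $K_\omega(b_j)\le2^{-j}K_\phi(b_j)$, and put $N_j=\lceil1/K_\phi(b_j)\rceil$. Then

$$N_jK_\phi(b_j)\ge1,\qquad N_jK_\omega(b_j)\le2^{-j}\big(1+K_\phi(1)\big).$$

Fix $\alpha_0>0$. The corresponding staged sequence satisfies

$$\sum_k\omega(\alpha_0V_k)<\infty\quad\text{and}\quad\sum_k\phi(V_k)=\infty\qquad\text{a.s.} \tag{3.7}$$

This follows from Lemma 3.1, except for the second claim when $\int_0^1\phi(u)\,du/u=\infty$. In that case, $\sum\phi(V_k)\ge\sum\phi(\theta^k)=\infty$.

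Let $f(x)=\|x\|^2/2$. Put $z_k=X_k/\|X_k\|$, or let $z_k$ be a fixed unit vector if $X_k=0$. Let $d_k$ be a unit vector with

$$-X_k^{\mathsf T}d_k=\frac{A_k}{2}+\frac{2\rho(A_k)}{A_k} \tag{3.8}$$

if one exists, and let $d_k=-z_k$ otherwise. Since $n\ge2$, a solution exists whenever $\|X_k\|$ is at least the right side of (3.8). A step along such a solution reduces $f$ by exactly $2\rho(A_k)$. Define

$$\mathfrak D_k=\{d_k,-z_k\}\ \text{ if }B_k=1,\qquad\mathfrak D_k=\{z_k\}\ \text{ if }B_k=0.$$

Then $Y_k\ge B_k$, so Assumption 2.2 holds and $H_\phi=\infty$ a.s. Every iteration with $B_k=0$ is unsuccessful, so $A_k\le\alpha_0V_k$.

In case (b), we have $\|X_k\|\ge\|x_0\|-\alpha_0\sum_\ell V_\ell$. The series is finite a.s. by (3.7), and its law does not depend on $x_0$. Hence $\mathbb P(\mathcal E)\to1$ as $\|x_0\|\to\infty$.

In case (a), we poll opportunistically and try $d_k$ first. The random variable

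$$Z=4\sum_k\rho(\alpha_0V_k)+\sup_k\left(\frac{\alpha_0V_k}{2}+\frac{2\rho(\alpha_0V_k)}{\alpha_0V_k}\right)^2$$

is finite a.s., because (3.7) forces $V_k\to0$ and $\rho(\alpha)=o(\alpha)$. It does not depend on $x_0$. On the event $\{Z+1\le\|x_0\|^2\}$, induction on $k$ shows that (3.8) is solvable and that

$$A_k=\alpha_0V_k,\qquad\|X_k\|^2=\|x_0\|^2-4\sum_{\ell<k}B_\ell\,\rho(\alpha_0V_\ell)\ge1.$$

Again, $\mathbb P(\mathcal E)\to1$ as $\|x_0\|\to\infty$. □

For power functions, the test takes a simple form.

**Corollary 3.1.** *In the setting of Theorem 3.1, let $\rho(\alpha)=c\alpha^r$ with $c>0$ and $r>1$, and let $\phi(t)=t^q$ with $q>0$. Then $\phi$ is valid if and only if $q\ge r$ or $p>p_q$. It is valid for complete polling if and only if $q\ge1$ or $p>p_q$.*

**Proof.** As $t\to0^+$, the integral $\int_t^1u^{q-1-s}du$ has order $t^{q-s}$, $\log(1/t)$, or $1$, according as $q<s$, $q=s$, or $q>s$. Combine this with (3.2) and Theorem 3.1. □

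## 4 The threshold for complete polling

We now specialize to the series $H$ in (1.2).

### 4.1 Convergence above the threshold

For $p>p_1$, the theorem of [6] can be strengthened in two ways: the polling rule is arbitrary, and the lower limit becomes a limit.

**Theorem 4.1.** *Consider Algorithm 2.1 with any polling rule. If Assumptions 2.1 and 2.2 hold with $p>p_1$, then $G_k\to0$ a.s. on $\{H=\infty\}$.*

**Proof.** Let $\mu=p\gamma+(1-p)\theta-1$, which is positive. Fix $\varepsilon>0$ and set

$$\eta=\varepsilon/L,\qquad\delta=\min\{\bar\alpha(\varepsilon,\kappa),\ \mu\eta/(2\gamma)\}.$$

For an integer $m\ge0$, let $\tau=\inf\{k\ge m:\|G_k\|<\varepsilon\text{ or }A_k>\delta\}$. On the event $\{m\le k<\tau\}\in\mathcal F_{k-1}$, Lemma 2.1(b) gives $T_k\ge Y_k$. Hence $\mathbb E(A_{k+1}-A_k\mid\mathcal F_{k-1})\ge\mu A_k$ on this event. The partial sums of $A_{k+1}-A_k$ over $m\le k<\tau$ telescope and never exceed $\gamma\delta$. Therefore

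$$\mathbb E\Big(\sum_{m\le k<\tau}A_k\ \Big|\ \mathcal F_{m-1}\Big)\le\frac{\gamma\delta}{\mu}\le\frac\eta2. \tag{4.1}$$

For an integer $k_0\ge0$, let

$$\Omega_{k_0}=\Big\{\sum_kA_k=\infty\ \text{ and }\ A_k\le\delta\text{ for all }k\ge k_0\Big\}.$$

Let $m\ge k_0$. On $\Omega_{k_0}\cap\{\|G_m\|\ge2\varepsilon\}$, the sum in (4.1) exceeds $\eta$. Indeed, it is infinite if $\tau=\infty$. If $\tau<\infty$, then $\|G_\tau\|<\varepsilon$, and so $\|X_\tau-X_m\|>\eta$. Markov's inequality now yields

$$\mathbb P(\Omega_{k_0}\mid\mathcal F_{m-1})\le1/2\quad\text{on }\{\|G_m\|\ge2\varepsilon\}.$$

By Lévy's zero–one law [3, Section 5.5], the left side tends to $1$ a.s. on $\Omega_{k_0}$. Thus $\|G_m\|<2\varepsilon$ for all large $m$, a.s. on $\Omega_{k_0}$. Since $A_k\to0$, the events $\Omega_{k_0}$ cover $\{\sum A_k=\infty\}$. Letting $\varepsilon\to0$ along a sequence, we conclude that $G_k\to0$ a.s. on $\{\sum A_k=\infty\}$.

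If $\sum A_k<\infty$, then $X_k$ and $G_k$ converge. If the limit of $G_k$ is nonzero, then Lemma 2.1(c) gives $H<\infty$. □

**Corollary 4.1.** *Let $n\ge2$, $\kappa\in(0,1]$, and $p\in(0,1]$. For every forcing function, the gauge $\phi(t)=t$ is valid if and only if $p>p_1$. For $p\le p_1$, it fails already on $f(x)=\|x\|^2/2$.*

**Proof.** Sufficiency follows from Theorem 4.1. If $p\le p_1$, then $s\ge1$ by (3.2), so $\int_t^1u^{-s}du\to\infty$. Since $\rho(u)=o(u)$, the ratio in (3.6) with $\omega=\rho$ tends to infinity. Apply Theorem 3.1(a). □

### 4.2 A counterexample at the threshold

The directions in the proof of Theorem 3.1 are tailored to the iterates. We now show that failure at $p=p_1$ can occur with coordinate directions that are chosen without looking at $f$. Moreover, it occurs with probability one from every starting point.

#### Setup

Let $n=2$ and $\kappa=1/\sqrt2$. Define the ordered sets

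$$\mathcal D^+=(e_1,e_2,-e_1,-e_2),\qquad\mathcal D^-=(-e_1,-e_2),$$

and the logistic loss

$$f_*(x)=h(x^{(1)})+h(x^{(2)}),\qquad h(t)=\log(1+e^{-t}).$$

The function $f_*$ is convex and satisfies Assumption 2.1. It has no minimizer.

**Theorem 4.2.** *For any $\gamma>1$, $\theta\in(0,1)$, and forcing function $\rho$, there is a random sequence $\mathfrak D_k\in\{\mathcal D^+,\mathcal D^-\}$ whose law depends only on $\gamma$, $\theta$, and $\rho$, and for which the following hold for all $x_0$ and $\alpha_0$.*

(a) *For every $f$ satisfying Assumption 2.1 and every deterministic polling rule, Assumption 2.2 holds with $p=p_1$, and $H=\infty$ a.s. In particular, complete polling gives $\liminf_k\|G_k\|=0$ a.s.*

(b) *For $f=f_*$ and opportunistic polling in the listed order, the second coordinate of $X_k$ is eventually constant a.s., and $\mathbb P(\mathcal E)=1$.*

The remainder of this section proves the theorem.

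#### Construction of the direction sets

Take $p=p_1$, so that $s=1$. For the gauge $g(t)=t$, we have $K(t):=K_g(t)=t\log(e/t)$ on $(0,1]$. Choose a decreasing sequence $\varepsilon_j\to0$, $j\ge1$, such that

$$\rho(\alpha)\le e^{-j^4}\alpha\quad\text{for }0<\alpha\le j\varepsilon_j. \tag{4.2}$$

We put $N_j=\lceil1/K(b_j)\rceil$. Since $K\le1$, we have $N_jb_j\le2/\log(e/b_j)$. We can therefore choose the decreasing levels $b_j\in(0,1]$ so small that

$$1\le N_jK(b_j)\le2,\qquad N_jb_j\le2^{-j}\varepsilon_{j+1}\qquad\text{for all }j\ge0. \tag{4.3}$$

Let $\{B_k\}$ be the staged sequence with these parameters. Set $\mathfrak D_k=\mathcal D^+$ if $B_k=1$, and $\mathfrak D_k=\mathcal D^-$ otherwise.

The logarithm in $K$ is what allows the example to work at $p=p_1$. A forced index at level $b$ adds order $b$ to the mean of $V_k$, but it contributes $K(b)=b\log(e/b)$ to the criterion of Lemma 3.1.

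#### Divergence of the series

Since $\operatorname{cm}(\mathcal D^+,v)\ge1/\sqrt2$ for every $v$, we have $Y_k\ge B_k$ for every objective. Hence Assumption 2.2 holds. By Lemma 3.1 and (4.3), $H\ge\sum V_k=\infty$ a.s. Together with Theorem 3.1(b), this proves part (a).

For part (b), we need to know that the terms of this series are small and that its partial sums grow slowly with the stage. Let $\sigma_j$ be the first index of stage $j$.

**Lemma 4.1.** *Almost surely, for all sufficiently large $j$,*

$$\sup_{k\ge\sigma_j}V_k\le\varepsilon_j\qquad\text{and}\qquad\sum_{k<\sigma_{j+1}}\min\{V_k,1\}\le j^3.$$

**Proof.** Let $R_k$ be $\sum_iN_ib_i$ minus the sum of the levels of all forced indices before $k$, where a forced index in stage $i$ has level $b_i$.

At an unforced index, $R_{k+1}=R_k$, and the conditional mean of $V_{k+1}$ is $V_k$ because $p=p_1$. At a forced index in stage $j$, we have $V_{k+1}\le\gamma b_j$ and $R_{k+1}=R_k-b_j$. Hence $V_k+\gamma R_k$ is a nonnegative supermartingale with respect to $\{\mathcal F_{k-1}\}$. For $j\ge1$, (4.3) gives

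$$V_{\sigma_j}+\gamma R_{\sigma_j}\le\gamma\sum_{i\ge j-1}N_ib_i\le\gamma2^{2-j}\varepsilon_j.$$

By the maximal inequality for nonnegative supermartingales, the first assertion fails at stage $j$ with probability at most $\gamma2^{2-j}$.

Next, apply (3.5) to $\{B_k\}$ with $g(t)=\min\{t,1\}$ and $\lambda=1/\theta$. Take expectations at the bounded stopping time $\min\{\sigma_{j+1},m\}$ and let $m\to\infty$. Only forced indices contribute to the sum on the right side of (3.5). By (3.4) and (4.3), there is a constant $C$ independent of $j$ such that

$$\beta\,\mathbb E\sum_{k<\sigma_{j+1}}\min\{V_k,1\}\le\Psi(\lambda)+C\sum_{i\le j}N_iK(b_i)\le\Psi(\lambda)+2C(j+1).$$

By Markov's inequality, the second assertion fails with probability $O(j^{-2})$. The Borel–Cantelli lemma completes the proof. □

#### Non-convergence of the iterates

Let $f=f_*$. Since $h$ is decreasing, all iterations that use $\mathcal D^-$ are unsuccessful. Thus $A_k\le\alpha_0V_k$.

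Fix a realization for which all stages are finite and Lemma 4.1 holds. Only finitely many $V_k$ exceed $1$. Hence, for all large $j$ and all $k$ in stage $j$,

$$A_k\le j\varepsilon_j,\qquad X_k^{(1)}+A_k\le x_0^{(1)}+\alpha_0\sum_{\ell<\sigma_{j+1}}V_\ell\le j^4-1.$$

The function $|h'(t)|=1/(1+e^t)$ is decreasing, so (4.2) yields

$$f_*(X_k)-f_*(X_k+A_ke_1)\ge\frac{A_k}{1+e^{j^4-1}}>e^{-j^4}A_k\ge\rho(A_k).$$

Consequently, $e_1$ is accepted at every sufficiently late iteration that uses $\mathcal D^+$. The coordinate $X_k^{(2)}$ is therefore eventually equal to a constant $t_*$, and $\liminf_k\|G_k\|\ge|h'(t_*)|>0$. This proves part (b). □

## 5 Independent direction sets

The direction sets in Theorem 4.2 ignore the objective, but each depends on its predecessors. We show that such dependence is indispensable.

### 5.1 An occupation bound

The next lemma plays the role of (4.1). It requires no sign condition on the drift.

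**Lemma 5.1.** *Let $\xi_0,\xi_1,\dots$ be independent $0$–$1$ variables with $\pi_k=\mathbb P(\xi_k=1)\ge p>0$. For $a,\delta>0$, let*

$$W_k=a\prod_{\ell<k}\gamma^{\xi_\ell}\theta^{1-\xi_\ell},\qquad\tau=\inf\{k\ge0:W_k>\delta\}.$$

*Then*

$$\mathbb E\sum_{k<\tau}W_k\le C_0\delta,\qquad\text{where}\quad C_0=\frac1{\gamma-1}\left(\gamma+\frac{4(\gamma-\theta)}{p(1-\theta/\gamma)^3}\right).$$

**Proof.** Let $S_k=\sum_{\ell<k}\xi_\ell$. For $i\in\mathbb Z$ and $m\le k$, define

$$u_k(i)=\mathbb P(S_k=i,\ \tau>k),\qquad v_{m,k}(i)=\mathbb P(S_k-S_m=i).$$

Write $Du(i)=u(i)-2u(i+1)+u(i+2)$ for the second difference of a sequence $u$.

We first bound $Dv_{m,k}$. Let $\chi_\ell(t)\in[0,1]$ be the modulus of the characteristic function of $\xi_\ell$. Then

$$4\pi_\ell(1-\pi_\ell)\sin^2(t/2)=1-\chi_\ell(t)^2\le2\big(1-\chi_\ell(t)\big).$$

In the Fourier inversion formula, $D$ introduces a factor of modulus $4\sin^2(t/2)$. Consequently,

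$$\sum_{k\ge m}\pi_k(1-\pi_k)\|Dv_{m,k}\|_\infty\le\frac1{2\pi}\int_{-\pi}^{\pi}2\sum_{k\ge m}\big(1-\chi_k(t)\big)\prod_{\ell=m}^{k-1}\chi_\ell(t)\,dt\le2, \tag{5.1}$$

because the inner sum telescopes.

Decomposing according to the value of $\tau$ and using independence, we have

$$u_k(i)=v_{0,k}(i)-\sum_{m\le k}\sum_{l\in\mathbb Z}\mathbb P(\tau=m,\ S_m=l)\,v_{m,k}(i-l).$$

Hence (5.1) implies

$$\sum_{k\ge0}\pi_k(1-\pi_k)\|Du_k\|_\infty\le2+2\,\mathbb P(\tau<\infty)\le4. \tag{5.2}$$

Now let $w_k(i)=a\theta^k(\gamma/\theta)^i$ and $E_k=\mathbb E[W_k\mathbb 1(\tau>k)]=\sum_iw_k(i)u_k(i)$. Shifting the summation index gives

$$\sum_iw_k(i)Du_k(i)=(1-\theta/\gamma)^2E_k.$$

If $w_k(i)>\delta$, then $Du_k(i)=0$. The remaining values $w_k(i)$ sum to at most $\delta/(1-\theta/\gamma)$. Thus $E_k\le\delta(1-\theta/\gamma)^{-3}\|Du_k\|_\infty$. Since $\pi_k\ge p$, (5.2) gives

$$\sum_k(1-\pi_k)E_k\le\frac{4\delta}{p(1-\theta/\gamma)^3}. \tag{5.3}$$

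Finally,

$$\mathbb E\big[(W_{k+1}-W_k)\mathbb 1(\tau>k)\big]=(\gamma-1)E_k-(\gamma-\theta)(1-\pi_k)E_k.$$

The partial sums of the left side are at most $\gamma\delta$ by telescoping. Combining this with (5.3) proves the lemma. □

### 5.2 Convergence analysis based on the series

Even if the direction sets are independent, the indicators $Y_k$ and $T_k$ need not be, since they depend on the iterates. We handle this by dividing the run into blocks on which the gradient direction is nearly constant.

**Theorem 5.1.** *Consider Algorithm 2.1 with any polling rule. Suppose that Assumptions 2.1 and 2.2 hold with some $p>0$, and that $\mathfrak D_k$ is independent of $\mathcal F_{k-1}$ for every $k$. Then $\liminf_k\|G_k\|=0$ a.s. on $\{H=\infty\}$.*

**Proof.** Fix $\varepsilon>0$ and an integer $k_0\ge0$. Set

$$\eta=\frac{\kappa\varepsilon}{6L},\qquad\delta=\min\Big\{\bar\alpha(\varepsilon,\kappa/3),\ \frac{\eta}{2C_0}\Big\},$$

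and let $\tau=\inf\{k\ge k_0:\|G_k\|<\varepsilon\text{ or }A_k>\delta\}$. Since $A_k\to0$, the event $\mathcal E$ is covered by the events $\{\tau=\infty\}$ for rational $\varepsilon$ and integer $k_0$. It thus suffices to prove

$$\mathbb E\sum_{k_0\le k<\tau}U_k<\infty. \tag{5.4}$$

For $k_0\le k<\tau$, Lemma 2.1(b) gives $T_k\ge Y_k$. Call such an iteration *lucky* if $T_k>Y_k$. A lucky iteration multiplies $U_k/A_k$ by $\theta/\gamma$, and any other iteration in this range leaves that ratio unchanged.

*One block.* Let $m\ge k_0$ be an integer, and work on $\{m<\tau\}$. Let $\nu(m)$ be the first $k>m$ for which at least one of the following holds:

- $k=\tau$;
- iteration $k-1$ is lucky;
- $\sum_{\ell=m}^{k-1}A_\ell>\eta$.

We allow $\nu(m)=\infty$. Put $\Sigma(m)=\sum_{m\le k<\nu(m)}A_k$. We claim that

$$\mathbb E\big(\Sigma(m)\mid\mathcal F_{m-1}\big)\le C_0\delta\le\eta/2\quad\text{on }\{m<\tau\}. \tag{5.5}$$

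For $k\ge m$, define $\xi_k=\mathbb 1(\operatorname{cm}(\mathfrak D_k,-G_m)\ge2\kappa/3)$. Given $\mathcal F_{m-1}$, these variables are independent. Their conditional means $\pi_k$ are $\mathcal F_{m-1}$-measurable and also satisfy $\pi_k=\mathbb E(\xi_k\mid\mathcal F_{k-1})$.

If $m\le k<\nu(m)$, then $\|X_k-X_m\|\le\eta$, and so

$$\left\|\frac{G_k}{\|G_k\|}-\frac{G_m}{\|G_m\|}\right\|\le\frac{2L\eta}{\varepsilon}=\frac\kappa3.$$

Together with Lemma 2.1(b), this gives $Y_k\le\xi_k\le T_k$. The event $\{m\le k<\nu(m)\}$ belongs to $\mathcal F_{k-1}$, so $\pi_k\ge Q_k\ge p$ a.s. on it.

Replace $\xi_k$ by $1$ whenever $\pi_k<p$. Almost surely, this changes nothing inside the block. Conditionally on $\mathcal F_{m-1}$, the modified variables satisfy the hypotheses of Lemma 5.1.

For $m\le k<\nu(m)$, none of the iterations $m,\dots,k-1$ is lucky, so $T_\ell=\xi_\ell$ for these indices. Hence

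$$A_k=A_m\prod_{\ell=m}^{k-1}\gamma^{\xi_\ell}\theta^{1-\xi_\ell}\le\delta\qquad\text{for }m\le k<\nu(m).$$

Lemma 5.1 now proves (5.5).

*Summation over blocks.* Put $\sigma_0=k_0$. Let $\sigma_{i+1}=\nu(\sigma_i)$ if $\sigma_i<\tau$, and $\sigma_{i+1}=\sigma_i$ otherwise. The blocks $[\sigma_i,\sigma_{i+1})$ cover $[k_0,\tau)$, and $\{\sigma_i=m\}\in\mathcal F_{m-1}$.

If $\sigma_i<\tau$, let $R_i=U_{\sigma_i}/A_{\sigma_i}$ and $\Sigma_i=\Sigma(\sigma_i)$. Otherwise, let both be zero. If $\sigma_{i+1}<\tau$, then block $i$ ends with a lucky iteration or has $\Sigma_i>\eta$. Therefore

$$R_{i+1}\le R_i\left[\frac\theta\gamma+\Big(1-\frac\theta\gamma\Big)\mathbb 1(\Sigma_i>\eta)\right].$$

By (5.5) and Markov's inequality,

$$\mathbb ER_{i+1}\le\frac{1+\theta/\gamma}{2}\,\mathbb ER_i.$$

Since $R_0$ is bounded, $\sum_i\mathbb ER_i<\infty$. Within block $i$, we have $U_k=R_iA_k$. Using (5.5) once more, we obtain

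$$\mathbb E\sum_{k_0\le k<\tau}U_k=\sum_i\mathbb E(R_i\Sigma_i)\le C_0\delta\sum_i\mathbb ER_i<\infty.$$

This is (5.4). □

## 6 Relation to existing results and open questions

The closest example to ours is the one in [6, Section 4.3]. The idea of placing a nearly tangential direction beside the steepest-descent direction, which we use in Theorem 3.1, comes from there. So does the idea of holding the step size above a decreasing floor. That example cannot satisfy Assumption 2.2 with any $p>0$. Since deterministic sets are independent of the past, it also shows that Theorem 5.1 does not extend to $p=0$. Earlier examples demonstrating the sharpness of pattern-search theory are due to Audet [1].

The non-convergence theory of [7] bounds the probability of having a descent direction from above, whereas Assumption 2.2 is a lower bound. We borrow from [7, Lemma 3.2] the domination of the step sizes by the product sequence. The number $1-p_1=(\gamma-1)/(\gamma-\theta)$ appears in [7, Theorem 3.1] through Markov's inequality, and is then improved there to $1-p_0$. For the question studied here, Corollary 4.1 shows that $p_1$ is exact.

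The mechanism also differs. In [7], the iterates stall because their path has finite length. In Theorem 4.2, the path has infinite length, and the same direction sets succeed under complete polling.

Convergence of the whole gradient sequence is classical for deterministic direct search with complete polling under additional assumptions [9], and is known for probabilistic trust-region methods [2]. Theorem 4.1 obtains it from $H=\infty$ without a restriction on polling, provided that $p>p_1$. In this range, the series condition has a simple description. The argument for (4.1), applied to $U_k$ and stopped when $U_k>1$, shows that $H<\infty$ a.s. on $\{U_k\to0\}$. Thus $H=\infty$ is a.s. equivalent to $\limsup_kU_k>0$.

Two questions are left open. First, we do not know whether the lower limit in Theorem 5.1 can be replaced by a limit when $p\le p_1$. Second, our almost sure counterexample has unbounded level sets, while our strongly convex counterexample uses directions adapted to the iterates. We do not know whether a fixed finite pool of directions can produce the same failure, with $H=\infty$, on a strongly convex function.

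## 7 Conclusion

For smooth objectives bounded below, with $n\ge2$ and $\gamma>1$, we determined when the series condition of [6] survives the removal of complete polling. Over all $p$-probabilistically descent sequences, it survives exactly when $p>(1-\theta)/(\gamma-\theta)$. For direction sets independent of the past, it survives for every $p>0$. For $0<p<p_0$, an integral test identifies all valid conditions of the form $\sum_k\phi(U_k)=\infty$ with $\phi$ positive and nondecreasing, both with and without complete polling.
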